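\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short proofs for data driven semi-supervised learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan and Sharma showed that the weighted graph used for semi-supervised learning can be learned from repeated problem instances. Their main result has an online part and a distributional part. On smoothed instances the losses of polynomial kernel graphs are dispersed, even when several similarity measures are combined, and the regret is $\tilde O(\sqrt T)$. Without smoothness, min-cut labeling of Gaussian kernel graphs on $n$ points has pseudo-dimension $\Theta(n)$.

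We give short, elementary and self-contained proofs of both parts. The online proof uses the intermediate value theorem, Fubini's theorem and a union bound, in place of root bounds for random polynomials, cylindrical algebraic decomposition and VC theory. It gives dispersion down to scale $1/T$ instead of $1/\sqrt T$. With several similarity measures it excludes parameters that ignore all of them, and we show that the statement is false otherwise. The pseudo-dimension lower bound reduces to one equation and one inequality.
\end{abstract}

\section{Introduction}

Labels are often the most expensive part of a data set, while unlabeled examples are plentiful. Graph-based semi-supervised learning uses both. It joins similar examples by heavy edges and extends the few known labels so that heavy edges rarely join different classes \cite{BC01,ZGL03}. The result depends on the edge weights, which usually come from a kernel with tunable parameters.

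{\bf Problem formulation}: A learner faces many partially labeled instances from one domain. A parameter $\rho$ turns each instance into a weighted graph $G(\rho)$, and a fixed algorithm labels that graph. The learner wants to do nearly as well as the best single value of $\rho$. The loss on an instance is a piecewise constant function of $\rho$, possibly with exponentially many pieces.

Balcan and Sharma \cite{BS21} introduced this problem and gave guarantees in the online and distributional settings. Their arguments for unweighted graphs are already short. The substantial proofs are those for weighted graphs, and this paper replaces them.

\subsection{Our results}

We take the main theorem of \cite{BS21} to be its pair of guarantees for weighted graphs, one for each setting. The two proofs below can be read independently. Theorem numbers of \cite{BS21} refer to the arXiv version.

{\bf Online learning with one or several metrics}: Suppose that the instances are independent and that their similarities have a bounded joint density on a bounded set. Theorem \ref{thm:online} shows that the losses of polynomial kernel graphs are $\beta$-dispersed for every $\beta\le1$, and that exponential weights has regret $\tilde O(\sqrt T)$. The case $\beta=\frac12$ gives Theorems 11 and 12 of \cite{BS21}. The second of these needs a proviso that is not stated there: the domain must contain no parameter that gives zero weight to every similarity measure. Without it both conclusions fail (Appendix \ref{app:blind}). The same proof covers both labeling objectives, and also the Gaussian kernel.

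{\bf Distributional learning}: Theorem \ref{thm:pdim} shows that the Gaussian family has pseudo-dimension between $\lfloor (n-4)/2\rfloor$ and $2n+O(\log n)$. This gives Theorems 17 and 18 of \cite{BS21} for the min-cut objective, with the same constant in the lower bound. That is the objective for which the lower bound is shown in \cite{BS21}, and we make no claim about the pseudo-dimension of the harmonic objective.

{\bf Key simplifications}: The online proof of \cite{BS21} treats the discontinuities as \emph{random} hypersurfaces in parameter space. It uses a root bound for polynomials whose coefficients have bounded joint density \cite{BDP20}, density estimates for sums and products, and VC uniform convergence. For several metrics it adds B\'ezout's theorem, the Tarski--Seidenberg theorem and cylindrical algebraic decomposition. The condition on the coefficients is delicate: already those of a single weight $(\tilde d+\alpha)^2$ lie on a curve and have no joint density. We work with one \emph{fixed} hypersurface in the space of similarities. The instance is a random point of that space, and a small change of the parameter moves the point only slightly. It is then enough to know that a random point is rarely near a fixed hypersurface. This bypasses the general tools of \cite[Section 3]{BS21}, which we neither use nor reprove.

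The lower bound of \cite{BS21} builds a graph in stages, extends the minimum cuts of each stage to the next, and establishes the relative order of exponentially many roots of exponential polynomials. We use product weights $s^{i+j}$, for which the minimum cut reads off the digits $z_j=\pm1$ of a number $\sum_j z_js^j$. Each sign pattern is then treated on its own, and no two roots are ever compared.

\subsection{Related work}

{\it Data-driven design and dispersion}: Smoothed online selection of algorithms was studied by Gupta and Roughgarden \cite{GR17} and by Cohen-Addad and Kanade \cite{CK17}. Dispersion is due to Balcan, Dick and Vitercik \cite{BDV18}. The usual recipe for verifying it, a root bound followed by uniform convergence, is from \cite{BDP20} and was extended to Pfaffian boundaries in \cite{BNS24}. The closest recent work is by Wang, Miao, Hu and Liu \cite{WMHL26}, who prove sharp root bounds for one parameter. They treat a cost-sensitive Gaussian model, and the polynomial kernel when all similarities share a random offset, which translates the roots. That argument, like ours, avoids coefficient densities. It is one-dimensional and keeps the uniform convergence step. General results on smoothed online learning \cite{HRS20,BDGR22} bound the regret of other algorithms through combinatorial dimensions.

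{\it Neighborhoods of algebraic sets}: Lemma \ref{lem:tube} is a crude form of a theorem of Wongkew \cite{Won93}; see \cite{Lotz,BL21} for sharper, explicit bounds. Such bounds are a standard tool in the smoothed analysis of condition numbers \cite{BCL}. We prove the form we need from scratch, using derivatives to obtain monotonicity as in Thom's lemma. Lemma \ref{lem:local} combines a net argument with the textbook analysis of exponential weights \cite{CL06} and the shrinking argument of Blum and Kalai \cite{BK99}.

{\it Graph families and parametric cuts}: Sharma and Jones \cite{SJ23} study sparse graph families and quote the dense lower bound from \cite{BS21}. We know of no other proof of that bound. Parametric minimum cuts with exponentially many breakpoints go back to Carstensen \cite{Car83} (see also Mulmuley \cite{Mul99}), and bipartite networks with geometrically scaled edge data go back to Zadeh \cite{Zad73}. From \cite{BS21} we keep the oppositely labeled pairs and the four labeled nodes, with one heavy edge competing against two lighter ones. The product weights and their analysis are what shorten the proof.

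\section{Notation and definitions}\label{sec:notation}

An {\it instance} has $n$ points, split into nonempty sets $L$ and $U$, and true labels $\tau:L\cup U\to\{\pm1\}$. The labeling algorithm sees $\tau$ only on $L$. Put $m=\binom n2$. Distances, similarities and edge weights are vectors in $\R^m$, indexed by pairs $e$ of points.

\begin{defn}[Graph kernels]\label{def:kernels}
\leavevmode
\begin{enumerate}
\item[a)] Polynomial kernel of degree $q$. Given similarities $\tilde d_1,\dots,\tilde d_{p-1}\in\R^m$ and a parameter $\rho\in\R^p$,
\[ w_e=Y_e(\rho)^q,\qquad\text{where}\quad Y(\rho)=\rho_1\tilde d_1+\dots+\rho_{p-1}\tilde d_{p-1}+\rho_p\one. \]
The single-metric kernel $(\tilde d+\alpha)^q$ is the case $\rho=(1,\alpha)$.
\item[b)] Gaussian kernel. Given a metric $d$ and a parameter $\sigma>0$, $w_e=\exp(-d_e^2/\sigma^2)$.
\end{enumerate}
\end{defn}

Both labeling algorithms are based on the objective $\sum_{u,v}w(u,v)(f(u)-f(v))^2$, with $f=\tau$ on $L$. The {\it min-cut} algorithm \cite{BC01} minimizes it over $f\in\{\pm1\}^n$. The {\it harmonic} algorithm \cite{ZGL03} predicts the signs of $f_U=\Lap_{UU}^{-1}W_{UL}\tau_L$, where $W$ is the weight matrix and $\Lap$ its Laplacian. Ties are broken in a fixed order, and a fixed default is used if $\Lap_{UU}$ is singular. The {\it loss} is the fraction of $U$ that is mislabeled. In Section \ref{sec:online} any $[0,1]$-valued function of the predicted and true labels would do.

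In the online setting the learner picks $\rho_t$ from a compact convex domain $\C\subset\R^p$ and then sees the loss function $l_t:\C\to[0,1]$ of instance $t$. The regret is $\sum_{t\le T}l_t(\rho_t)-\inf_{\rho\in\C}\sum_{t\le T}l_t(\rho)$. Let $\mu$ be the uniform distribution on $\C$, taken within its affine hull. {\it Exponential weights}, which is Algorithm 1 of \cite{BS21}, draws $\rho_t$ with $\mu$-density proportional to $\exp(-\lambda\sum_{j<t}l_j)$. We use the step size $\lambda=T^{-1/2}$.

\begin{defn}[Dispersion \cite{BDP20}]
Random functions $l_1,l_2,\dots$ on $\C$ are $\beta$-dispersed with Lipschitz constant $\Lambda$ if, for every $T$ and every $\eps\ge T^{-\beta}$,
\[ \E\max_{\|\rho-\rho'\|_2\le\eps}\#\{t\le T:\ l_t(\rho)-l_t(\rho')>\Lambda\|\rho-\rho'\|_2\}=\tilde O(\eps T). \]
As in \cite{BS21}, $\tilde O$ hides logarithms and all quantities other than $\eps$, $T$ and $\beta$.
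\end{defn}

\begin{defn}[Pseudo-dimension]
A class $\h$ of real functions shatters inputs $I_1,\dots,I_k$ if there are witnesses $r_1,\dots,r_k\in\R$ such that every vector in $\{\pm1\}^k$ equals $(\operatorname{sign}(h(I_j)-r_j))_{j\le k}$ for some $h\in\h$. The largest such $k$ is $\operatorname{Pdim}(\h)$.
\end{defn}

\section{Elementary tools for dispersion}\label{sec:tools}

We need two general facts. The first says that a random point is rarely close to a fixed hypersurface.

\begin{lemma}\label{lem:tube}
Let $P$ be a nonzero polynomial on $\R^m$ of degree at most $k$. Let $Y$ be a random vector with density at most $\kappa$, supported in an axis-parallel cube of side $S$. Then for every $\eps>0$,
\[ \Pr\big[P\text{ has a zero in }Y+[-\eps,\eps]^m\big]\le mk(2k+2)^m\,\kappa S^{m-1}\eps. \]
\end{lemma}

\begin{proof}
Let $\mathcal Q$ consist of $P$ and its nonzero partial derivatives of all orders, so $|\mathcal Q|\le(k+1)^m$. Suppose $P$ has a zero in the cube $B=Y+[-\eps,\eps]^m$. Among the members of $\mathcal Q$ with a zero in $B$, let $Q$ have least degree. Each $\partial_iQ$ is then either the zero polynomial or of one strict sign throughout $B$. Hence $Q$ attains its minimum and maximum over $B$ at vertices. The minimum is at most $0$, the maximum is at least $0$, and the two vertices are joined by a path of edges. So $Q$ has a zero on an edge of $B$.

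Now fix $Q\in\mathcal Q$ and one of the $m2^{m-1}$ edges of $[-\eps,\eps]^m$, say $J=[-\eps,\eps]\times\{c\}$. For almost every $y'\in\R^{m-1}$ the univariate polynomial $Q(\cdot,y'+c)$ is nonzero, and so has at most $k$ roots. For $Q$ to have a zero on $(y_1,y')+J$, the coordinate $y_1$ must be within $\eps$ of one of them. By Fubini's theorem, $Q$ has a zero on $Y+J$ with probability at most $2k\eps\,\kappa S^{m-1}$. Sum over $Q$ and $J$.
\end{proof}

The second fact says that it suffices to look at one small ball and one round at a time. Write $B(\rho,\eps)=\{\rho'\in\C:\|\rho'-\rho\|_2\le\eps\}$.

\begin{lemma}\label{lem:local}
Let $\C\subset\R^p$ be compact and convex, with diameter $\Delta>0$. Let $l_1,\dots,l_T:\C\to[0,1]$ be independent random functions such that
\begin{equation}\label{eq:local}
\Pr[\,l_t\text{ is not constant on }B(\rho,\eps)\,]\le K\eps\qquad\text{for all }t,\ \rho\in\C,\ \eps>0.
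\end{equation}
Then they are $\beta$-dispersed with Lipschitz constant $0$ for every $\beta\le1$, and exponential weights has expected regret $O\big(p\sqrt T\log(2+K\Delta T)\big)$.
\end{lemma}

\begin{proof}
Let $D(\rho,\eps)$ count the rounds $t$ in which $l_t$ is not constant on $B(\rho,\eps)$. A maximal $\eps$-separated set $\mathcal N\subset\C$ has at most $(1+2\Delta/\eps)^p$ points, by comparing volumes. Every $B(\rho,\eps)$ lies in $B(c,2\eps)$ for some $c\in\mathcal N$. Independence gives $\E\,2^{D(c,2\eps)}\le(1+2K\eps)^T\le2^{3K\eps T}$, so by Jensen's inequality
\begin{equation}\label{eq:disp}
\E\max_\rho D(\rho,\eps)\le\log_2\sum_{c\in\mathcal N}\E\,2^{D(c,2\eps)}\le3K\eps T+p\log_2(1+2\Delta/\eps).
\end{equation}
For $\eps\ge1/T$ this is $\tilde O(\eps T)$, which proves dispersion.

For the regret, fix the losses. Let $Z_t=\int\exp(-\lambda\sum_{j\le t}l_j)\,d\mu$, and let $\bar l_t$ be the learner's expected loss in round $t$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\ln(Z_t/Z_{t-1})\le-\lambda\bar l_t+\lambda^2/2$. Put $M=2+K\Delta T$. For any $\rho\in\C$, the set $\rho+(\C-\rho)/M$ lies in $B(\rho,\Delta/M)$ and has $\mu$-measure at least $M^{-p}$. On this set the total loss is at most $\sum_tl_t(\rho)+D(\rho,\Delta/M)$. Comparing the resulting upper and lower bounds on $\ln Z_T$ gives
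\[ \sum_t\bar l_t-\sum_tl_t(\rho)\le\frac{\lambda T}2+\frac{p\ln M}\lambda+D(\rho,\Delta/M). \]
Take the supremum over $\rho$, and then expectations. By \eqref{eq:disp} the last term contributes at most $3+p\log_2(1+2M)$, and $\lambda=T^{-1/2}$ gives the claim.
\end{proof}

\section{Data-driven semi-supervised learning}

We apply these tools to the online setting in Section \ref{sec:online}, and turn to the distributional setting in Section \ref{sec:distrib}.

\subsection{Dispersion and online learning}\label{sec:online}

We start by observing that a single hypersurface accounts for every change in the predictions.

\begin{lemma}\label{lem:poly}
There is a nonzero polynomial $P$ on $\R^m$ of degree at most $q2^{O(n)}$, depending only on $n$ and $q$, with the following property. For every choice of $L$ and $\tau_L$, the predictions of either algorithm on the weights $w_e=y_e^q$ are constant as $y$ ranges over any connected set on which $P$ has no zero.
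\end{lemma}

\begin{proof}
The min-cut prediction is determined by the signs of the differences between the weights of two cuts. By Cramer's rule, wherever $\det\Lap_{UU}\ne0$ the harmonic prediction is determined by the signs of $\det\Lap_{UU}$ and of the entries of $\operatorname{adj}(\Lap_{UU})W_{UL}\tau_L$. This determinant is not identically zero, because $\Lap_{UU}$ is strictly diagonally dominant at $y=\one$. Over all choices of $L$ and $\tau_L$, we have listed $2^{O(n)}$ polynomials in $y$, each of degree at most $nq$. Let $P$ be the product of those that are not identically zero. On a connected set where $P$ has no zero, none of the listed signs changes.
\end{proof}

\begin{theorem}\label{thm:online}
Consider independent instances in each of which $(\tilde d_1,\dots,\tilde d_{p-1})$ has joint density at most $\kappa$ and all coordinates in $[-R,R]$. The labels may depend on the similarities in any way. Let $\C\subset\R^p$ be compact and convex, with no point at which $\rho_1=\dots=\rho_{p-1}=0$. Then, for the polynomial kernel and either labeling algorithm, the losses are $\beta$-dispersed for every $\beta\le1$, and exponential weights has expected regret $\tilde O(\sqrt T)$.
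\end{theorem}

For the single-metric kernel, $\C=\{1\}\times I$ for an interval $I$, and no parameter is excluded.

\begin{proof}
By Lemma \ref{lem:local} it suffices to check \eqref{eq:local}. By compactness there is $c>0$ with $\max_{i<p}|\rho_i|\ge c$ throughout $\C$. Fix a round, a point $\rho\in\C$, and an index $i<p$ with $|\rho_i|\ge c$. Replacing $\tilde d_i$ by $Y(\rho)$ is an affine change of variables with Jacobian $\rho_i^m$. Integrating out the other similarities shows that $Y(\rho)$ has density at most $\kappa c^{-m}(2R)^{m(p-2)}$. It is supported in a cube of side $2R\max_{\rho'\in\C}\|\rho'\|_1$.

Put $\eps'=(pR+1)\eps$. For every $\rho'\in B(\rho,\eps)$, the point $Y(\rho')$ lies in the cube $Y(\rho)+[-\eps',\eps']^m$. By Lemma \ref{lem:poly}, the loss is constant on $B(\rho,\eps)$ unless $P$ has a zero in this cube. By Lemma \ref{lem:tube}, this has probability at most $K\eps$, where $K$ does not depend on the round, on $\rho$ or on $\eps$.
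\end{proof}

\begin{remark}[Dependence on $n$]
The constant $K$ is large, but only its logarithm enters the regret. For fixed $p,q,R$ and $\C$ the proof gives $K\le\kappa2^{O(n^3)}$, so the expected regret is $O\big(\sqrt T\,(n^3+\log(2+\kappa T))\big)$.
\end{remark}

\begin{remark}[Extension to the Gaussian kernel]
Suppose the distances have bounded joint density, and that the distances and $\sigma$ range over compact subintervals of $(0,\infty)$. Take $q=1$ and $Y_e(\sigma)=\exp(-d_e^2/\sigma^2)$. On this range $|\partial Y_e/\partial d_e|$ is bounded away from zero, so $Y(\sigma)\in[0,1]^m$ has density bounded uniformly in $\sigma$. Also $|\partial Y_e/\partial\sigma|$ is bounded above. The second paragraph of the proof therefore applies with $\eps'=O(\eps)$, and gives the same conclusions.
\end{remark}

\subsection{Distributional setting}\label{sec:distrib}

Each $\sigma>0$ defines a function on $n$-point instances, namely the loss of the min-cut algorithm on the Gaussian graph $G(\sigma)$. Let $\h_\sigma$ be the class of all these functions. We reparameterize by $s=e^{-1/\sigma^2}\in(0,1)$, so that $w(u,v)=s^{d(u,v)^2}$.

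\begin{theorem}\label{thm:pdim}
For $n\ge6$ we have $\lfloor(n-4)/2\rfloor\le\operatorname{Pdim}(\h_\sigma)\le2n+O(\log n)$. The lower bound holds even for Euclidean distances.
\end{theorem}

\begin{proof}[Proof of the upper bound]
The difference between the weights of two cuts is a linear combination of at most $m$ real powers of $s$. It either vanishes identically or has fewer than $m$ positive zeros: divide by one of the powers, differentiate, and use Rolle's theorem and induction. Given $k$ instances, at most $km4^n$ points therefore split $(0,1)$ into open intervals on which all $k$ losses are constant. If the instances are shattered, then $2^k\le2km4^n+1$, so $k\le2n+O(\log n)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
{\it Graph construction}: Let $N=\lfloor(n-4)/2\rfloor$. The unlabeled nodes are $x_1,y_1,\dots,x_N,y_N$. Nodes $a_1,a_2$ are labeled $+1$ and nodes $b_1,b_2$ are labeled $-1$. If $n$ is odd, add one more labeled node. For $1\le i,j\le N$ set
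\begin{align*}
w(x_i,y_j)&=s^{i+j}\qquad(i\ne j),\\
w(x_i,a_1)=w(y_i,b_1)&=s^{i-1/3},\\
w(x_i,b_1)=w(x_i,b_2)=w(y_i,a_1)=w(y_i,a_2)&=s^{i},
\end{align*}
and give every other pair the weight $s^{2n}$.

Up to a common factor, these are Gaussian weights. Indeed, let $\delta$ be the symmetric matrix of exponents, with zero diagonal. Its entries lie in $[0,2n]$, so $n^2I-\delta/2$ is diagonally dominant and is the Gram matrix of $n$ points in $\R^n$. Their squared distances are $2n^2+\delta(u,v)$, and the common factor $s^{2n^2}$ does not affect minimum cuts.

{\it Every sign pattern occurs}: Fix $z\in\{\pm1\}^N$, and choose $s\in(0,\frac13)$ with
\begin{equation}\label{eq:digits}
s^{-1/3}-2=\sum_{j=1}^Nz_js^j.
\end{equation}
The intermediate value theorem provides such an $s$. On $(0,\frac13]$ the right side stays in $(-\frac12,\frac12)$, while the left side falls from $+\infty$ to $3^{1/3}-2<-\frac12$.

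Let $f$ be any minimum cut labeling for this $s$. We show by induction on $i$ that $f(x_i)=z_i$ and $f(y_i)=-z_i$. For an unlabeled node $u$ put $F(u)=\sum_{v\ne u}w(u,v)f(v)$. Flipping $f(u)$ changes the weight of the cut by $f(u)F(u)$, so $f(u)F(u)\ge0$. Using \eqref{eq:digits}, and the induction hypothesis to cancel the terms with $j<i$, we get
\begin{alignat*}{2}
F(x_i)&=s^i\Big(s^{-1/3}-2+\sum_{j\ne i}f(y_j)s^j\Big)+\theta
&&=s^i\Big(z_is^i+\sum_{j>i}\big(z_j+f(y_j)\big)s^j\Big)+\theta,\\
-F(y_i)&=s^i\Big(s^{-1/3}-2-\sum_{j\ne i}f(x_j)s^j\Big)+\theta'
&&=s^i\Big(z_is^i+\sum_{j>i}\big(z_j-f(x_j)\big)s^j\Big)+\theta'.
\end{alignat*}
Here $\theta$ and $\theta'$ collect the edges of weight $s^{2n}$, so $|\theta|,|\theta'|\le ns^{2n}<s^n$. Since $s<\frac13$ we have $2s^j\le s^{j-1}-s^j$, which telescopes. Hence both $z_iF(x_i)$ and $-z_iF(y_i)$ are at least
\[ s^i\Big(s^i-2\sum_{j=i+1}^Ns^j\Big)-s^n\ \ge\ s^{i+N}-s^n\ >\ 0. \]
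This forces $f(x_i)=z_i$ and $f(y_i)=-z_i$, and completes the induction.

{\it Problem instances}: For $1\le k\le N$, instance $I_k$ uses the points above, with true label $-1$ at $x_k$ and $+1$ at every other unlabeled node. At the value of $s$ chosen for $z$, each pair $(x_i,y_i)$ with $i\ne k$ contributes exactly one mistake, and the pair $(x_k,y_k)$ contributes $1+z_k$. The loss on $I_k$ is therefore $\frac12+\frac{z_k}{2N}$. So $I_1,\dots,I_N$ are shattered, with all witnesses equal to $\frac12$.
\end{proof}

\section*{Appendix}
\appendix
\section{The parameter domain in online learning}

The online theorems of \cite{BS21} are written for losses on $\R$ and $\R^p$, although exponential weights needs a domain of finite volume. This appendix compares those statements with Theorem \ref{thm:online}. It is not used in the proofs above.

\subsection{Parameters that ignore the data must be excluded}\label{app:blind}

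Take $p=2$, $q=1$ and $\C=[0,1]\times[1,2]$. Each instance has two oppositely labeled nodes and one unlabeled node $u$. The three similarities are independent and uniform on $[1,2]$. The true label of $u$ is the one that the algorithm predicts when all weights are equal, so every loss is $0$ when $\rho_1=0$.

For all $\rho$ with $\rho_1>0$, the node $u$ receives the label of the more similar labeled node. This is wrong with probability $\frac12$. Hence, for any Lipschitz constant, the pair $(\eta,1),(0,1)$ with $\eta>0$ small violates the Lipschitz condition in $T/2$ rounds on average. The losses are not $\frac12$-dispersed, on $\C$ or on any larger domain. Exponential weights almost surely plays $\rho_1>0$, so its expected regret is $T/2$.

\subsection{A single metric is dispersed on the whole line}

For every $\alpha\in\R$, the vector $\tilde d+\alpha\one$ has density at most $\kappa$ on a cube of side $2R$. So \eqref{eq:local} holds on all of $\R$ with a single constant $K$. Any two points at distance at most $\eps$ lie in one of the intervals $[(j-1)\eps,(j+1)\eps]$, $j\in\mathbb Z$. Let $D_j$ count the losses that are not constant on the $j$th interval, and let $\nu_j=\E D_j\le K\eps T$.

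Almost surely $P(\tilde d)\ne0$. Then $\alpha\mapsto P(\tilde d+\alpha\one)$ has at most $k=\deg P$ roots, and each lies in at most three of the intervals. Thus $\sum_j\nu_j\le3kT$. By independence and the inequality $e^\nu-1\le\nu e^\nu$,
\[ \E\,2^{\max_jD_j}\le1+\sum_j\big(\E\,2^{D_j}-1\big)\le1+\sum_j(e^{\nu_j}-1)\le(1+3kT)\,e^{K\eps T}. \]
Jensen's inequality gives $\E\max_jD_j\le2K\eps T+\log_2(1+3kT)$. So the single-metric losses are $\beta$-dispersed on all of $\R$ for every $\beta\le1$.

\end{document}
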